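\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\gap}{\operatorname{gap}}

\title{Short Proofs of Leader Stability under Local Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jacobsen and Fawaz base their locally private experts algorithm RW-AdaBatch on a stability theorem, which bounds the probability that a Gaussian random walk changes its leading coordinate. Their proof passes through Brownian motion, the Borell--TIS inequality and a convolution integral. We derive a stronger bound in a few lines from the inequalities of Doob and Jensen, and recover theirs with its exact constants. We also obtain their second theorem, that equal means make the top gap stochastically smallest, from one change of variables. Their remaining theorem, a regret bound for RW-Meta, is false as stated. We give a counterexample and show that exponential weights attains the intended kind of guarantee.
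\end{abstract}

\section{Introduction}

A forecaster who learns from sensitive data may never be allowed to see that data exactly. In prediction with expert advice~\cite{CL} under local differential privacy (LDP), each round's vector of gains arrives with noise already added. The obvious response is to keep running totals and follow whichever expert is ahead. With Gaussian noise, this is the random-walk forecaster of Devroye, Lugosi and Neu~\cite{DLN}, called RW-FTPL in~\cite{JF}.

Jacobsen and Fawaz~\cite{JF} observed that an expert with a large lead will probably keep it for many rounds. Updates can then be batched, which improves privacy at little cost in regret. The length of a safe batch is given by their stability theorem~\cite[Theorem 1]{JF}. We regard this as their main theorem, and our aim is \emph{to prove it in full with as little machinery as possible}. We also treat their other two theorems.

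\textbf{Contribution 1: An Elementary Proof of Stability.}
The bound in~\cite{JF} is a combination $F(\beta)$ of Gaussian densities and distribution functions, where $\beta$ measures the initial lead. Theorem~\ref{thm:stability} proves the smaller bound $e^{-\beta^2/2}$ throughout the nontrivial range $\beta>0$. The argument stays in discrete time and uses no concentration theorem. The only Gaussian integral it needs is the moment generating function.

\textbf{Contribution 2: An Exact Formula for the Gap.}
The privacy analysis in~\cite{JF} also needs the least favorable means for the gap between the two best experts. Theorem~\ref{thm:gap} writes the tail of this gap as a single expectation, from which the answer can be read off.

\textbf{Contribution 3: A Correction for Data-Dependent Experts.}
The regret bound for RW-Meta~\cite[Theorem 3]{JF} cannot be proved as stated: Proposition~\ref{prop:counter} gives an instance with linear regret. Proposition~\ref{prop:hedge} supplies a replacement.

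\section{Background and Related Work}

\subsection{Related Work}

The only earlier proof of the stability theorem that we know is the original one~\cite{JF}. It embeds each coordinate in a Brownian motion and uses the law of the Brownian maximum. It then bounds the expected maximum over the challengers, applies Borell--TIS, and integrates the resulting tail against the law of the leader's minimum. One could shorten this by quoting Gaussian concentration for Lipschitz functions~\cite{BLM}, but that would leave the main estimate inside the quoted theorem.

Our substitute for concentration is an old device from coding theory: bound a maximum by a fractional power of a sum, and then apply Jensen's inequality. This is Gallager's $\rho$-trick~\cite{Ga65}. At a single time, the chance that a challenger beats the leader is essentially the error probability for orthogonal signals on a Gaussian channel, a classical problem~\cite[Chapter 8]{Ga68}. Combining an exponential moment with Doob's inequality is also standard. What we add is the observation that these tools, with one explicit choice of exponents, give the whole theorem.

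For the gap theorem, the proof in~\cite{JF} differentiates a sum of integrals in the largest mean, determines the sign of the derivative, and follows a path that merges the means one by one. We instead shift the winning coordinate. This idea is due to Devroye, Lugosi and Neu, who use it in their ``lead pack'' lemmas~\cite{DLN}. They go on to linearize the resulting likelihood ratio. We leave the ratio intact and notice that their comparison with the largest noise coordinate is an equality at equal means. A discrete relative of the shift is Ta-Shma's proof of the isolation lemma~\cite{TS}. Shen~\cite{Sh} gives recent anti-concentration bounds for gaps of dependent Gaussians.

Proposition~\ref{prop:hedge} is the textbook analysis of exponential weights~\cite{CL} applied to unbiased estimates, and we claim no new technique for it. Bhatt and Kostina~\cite{BK} study the experts problem under additive noise in general.

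\subsection{Preliminaries}

\begin{table}[t]
\centering\small
\caption{What each proof uses.}
\begin{tabular}{l p{5.6cm} p{4.8cm}}
\toprule
Result & Jacobsen and Fawaz~\cite{JF} & This paper\\
\midrule
Stability & Brownian embedding, law of the Brownian maximum, expected Gaussian maximum, Borell--TIS, convolution & Doob, Jensen, and one derivative to compare the two bounds\\[2pt]
Gap & Partial derivatives, sign analysis, a path through the space of means & One translation\\
\bottomrule
\end{tabular}
\end{table}

Throughout, $n\ge2$ and $\eta>0$. A \emph{leader} of $v\in\mathbb{R}^n$ is an index of a largest entry, and $\gap(v)$ is the largest entry minus the second largest. The standard normal density and distribution function are $\varphi$ and $\Phi$. The standard basis vectors are $e_i$, and $\mathbf 1$ is the all-ones vector.

The gains $g_1,\dots,g_T\in[0,1]^n$ are fixed in advance. The forecaster sees only $\tilde g_t=g_t+z_t$, where the $z_t\sim\N(0,\eta^2I_n)$ are independent. RW-FTPL follows the leader of $z_0+\sum_{s<t}\tilde g_s$ in round $t$.

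We use Doob's maximal inequality~\cite{Do} in the following form. If $W_0,\dots,W_B$ is a martingale in $\mathbb{R}^n$, $f\ge0$ is convex, and each $f(W_t)$ is integrable, then for $c>0$,
\[
\PP\Big[\max_{0\le t\le B}f(W_t)\ge c\Big]\le \E f(W_B)/c .
\]

\section{Leaders and Gaps Under LDP}

\subsection{Stability: RW-AdaBatch}

The two results behind RW-AdaBatch are stated here and proved in full in the appendix.

\subsubsection{Utility Analysis}

Define
\[
F(\beta)=2\Phi(-\sqrt2\beta)+2\sqrt\pi\,\varphi(-\beta)\big[\Phi(\beta)-\Phi(-\beta)\big].
\]

\begin{theorem}\label{thm:stability}
Let $B\ge1$ and $k,\kappa\ge0$. Let $x_0,\dots,x_B$ be a random walk with independent $\N(0,\eta^2I_n)$ steps, started at a vector $v$ with leader $i$ and gap $k+\kappa$. Put
\[
L=\sqrt{\log(2n-2)},\qquad \beta=\frac{k}{\eta\sqrt{2B}}-L,
\]
and let $\mathcal E$ be the event that $x_{t,i}-\max_{j\ne i}x_{t,j}\le\kappa$ for some $0\le t\le B$. Then $\PP[\mathcal E]\le F(\beta)$. If $\beta>0$, then in fact
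\[
\PP[\mathcal E]\le e^{-\beta^2/2}\le F(\beta).
\]
\end{theorem}

Outside $\mathcal E$, index $i$ is the unique leader at all times and the gap stays above $\kappa$. So the theorem contains both assertions of~\cite[Theorem 1]{JF}: the one about a change of leader ($\kappa=0$) and the one about the gap falling below $\kappa$.

A union bound over challengers does not suffice. It counts a fall of the leader $n-1$ times, and the result is at least $(n-1)\Phi(-\beta-L)$, which diverges with $n$ for fixed $\beta$. In our proof, Doob's inequality first reduces the problem to time $B$. There the leader's noise factors out by independence, so it is counted once. Only then do we sum over the challengers.

The simpler bound can be inverted by hand.

\begin{corollary}
Suppose that the current totals of RW-FTPL have gap $k$. For $0<\delta<1$, put $c=\eta\big(L+\sqrt{2\log(1/\delta)}\big)/\sqrt2$. If $1\le B\le\big(\sqrt{c^2+k}-c\big)^2$, then the conditional probability that the leader changes during the next $B$ updates is at most $\delta$.
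\end{corollary}

Indeed, the hypothesis gives $k-B\ge2c\sqrt B$. Apply Theorem~\ref{thm:stability} to the noise alone, with $k-B$ in place of $k$ and with $\kappa=B$, so that $\beta\ge\sqrt{2\log(1/\delta)}$. With probability at least $1-\delta$, the lead stays above $B$. The true gains can reduce it by at most $B$.

\subsubsection{Privacy Analysis}

Small gaps force small batches, so the privacy analysis needs to know which data make the gap smallest.

\begin{theorem}\label{thm:gap}
Let $Z\sim\N(0,I_n)$, $u\in\mathbb{R}^n$ and $\varepsilon\ge0$, and let $J$ be the almost surely unique leader of $u+Z$. Then
\[
\PP[\gap(u+Z)>\varepsilon]=\E\, e^{-\varepsilon Z_J-\varepsilon^2/2}\ \ge\ \PP[\gap(Z)>\varepsilon].
\]
\end{theorem}

Taking complements gives the formal version of~\cite[Theorem 2]{JF}. In round $t$, the noisy totals have law $\N(\sum_{s<t}g_s,\,t\eta^2I_n)$. After rescaling, the theorem therefore says that their gap is stochastically smallest when the true totals vanish.

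\subsection{Data-Dependent Experts: RW-Meta}

Now there are $m\ge2$ learners. In round $t$, learner $i$ proposes a point $x_{t,i}$ of the probability simplex, which may be any function of $\tilde g_1,\dots,\tilde g_{t-1}$. The forecaster chooses $j_t$ and earns $\langle x_{t,j_t},g_t\rangle$. Regret is measured against the learner with the largest total true gain.

Let $X_t$ be the matrix with rows $x_{t,i}$. RW-Meta~\cite{JF} draws an independent $H_0\sim\N(0,\eta^2I_m)$ and maintains
\[
H_t=H_0+\sum_{s\le t}X_s\tilde g_s,\qquad
\Sigma_t=\eta^2I_m+\eta^2\sum_{s\le t}X_sX_s^\top,\qquad
\Sigma^*_t=\Sigma_t-\frac{\mathbf 1^\top\Sigma_t\mathbf 1}{m^2}\,\mathbf 1\mathbf 1^\top .
\]
It takes $j_t$ to be the leader of $H_{t-1}+y_t$, where $y_t$ is a fresh centered Gaussian with covariance $\max\{2t,\lambda_{\max}(\Sigma_{t-1}^*)\}I_m-\Sigma_{t-1}^*$. Theorem 3 of~\cite{JF} asserts that the expected regret is at most
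\begin{equation}\label{eq:claimed}
\Big[\max\Big\{\sqrt2,\sqrt{\lambda_{\max}(\Sigma_T^*)/T}\Big\}+\sqrt2\Big]\sqrt{2T\log m}.
\end{equation}

The analysis there treats the noise accumulated in $H_{t-1}$ as a perturbation independent of the learners' true gains. But the learners may react to that noise.

\begin{proposition}\label{prop:counter}
For $n=m=2$ and $\eta=2$, there are gains and learners for which \eqref{eq:claimed} is $O(\sqrt T)$, while RW-Meta has expected regret at least $(T-1)/4$.
\end{proposition}

A different selection rule works for all learners. It too reads only the $\tilde g_t$, so its local privacy guarantee is the same.

\begin{proposition}\label{prop:hedge}
Set $H_0=0$, and choose $j_t=i$ with probability $p_{t,i}\propto e^{\rho H_{t-1,i}}$, where $\rho^2=2\log m/(T(\eta^2+\frac14))$ and $\rho>0$. The expected regret is at most $(2\eta+\frac12)\sqrt{2T\log m}$.
\end{proposition}

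For $\mu$-Gaussian LDP with $\mu\le\sqrt n$, one can take $\eta=\sqrt n/\mu$. The regret is then $O(\sqrt{Tn\log m}/\mu)$, which is a factor $\sqrt m$ below the worst-case rate claimed for RW-Meta.

\medskip\noindent\textbf{Conclusion.}
The two probabilistic facts behind RW-AdaBatch have short elementary proofs. Stability follows from one exponential moment, and the extremality of equal means follows from one translation. For learners that react to the privacy noise, exponential weights gives a guarantee that RW-Meta does not.

\appendix
\section{Appendix}

\subsection{Limitations}

We have not re-examined the later steps in~\cite{JF} that turn Theorems~\ref{thm:stability} and~\ref{thm:gap} into regret bounds and privacy curves for RW-AdaBatch. The learners in Proposition~\ref{prop:counter} are built to defeat RW-Meta, so the example does not bear on the experiments in~\cite{JF}. Proposition~\ref{prop:hedge} concerns a different algorithm and assumes that $T$ is known.

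\subsection{Proof of Theorem~\ref{thm:stability}}

\textbf{The probability bound.}
Suppose that $\beta>0$, and relabel so that $i=1$. The martingale $W_t=(x_t-v)/(\eta\sqrt{2B})$ has independent coordinates, with $\E e^{sW_{B,j}}=e^{s^2/4}$ for all real $s$. Every challenger starts at least $k+\kappa$ behind, so $\mathcal E$ forces $\max_{j>1}W_{t,j}-W_{t,1}\ge\beta+L$ for some $t$.

Write $M=\max_{j>1}W_{B,j}$. Doob's inequality for the convex function $w\mapsto\max_{j>1}e^{\beta(w_j-w_1)}$, followed by the independence of $W_{B,1}$ and $M$, gives
\begin{equation}\label{eq:doob}
\PP[\mathcal E]\le e^{-\beta(\beta+L)}\;\E e^{\beta(M-W_{B,1})}
=e^{-\beta(\beta+L)}\;e^{\beta^2/4}\;\E e^{\beta M}.
\end{equation}
Put $p=\beta+2L$. Use Jensen's inequality with the power $\beta/p\le1$, and bound the maximum by the sum of its $n-1\le e^{L^2}$ terms:
\begin{equation}\label{eq:jensen}
\E e^{\beta M}\le\big(\E e^{pM}\big)^{\beta/p}
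\le\big(e^{L^2}e^{p^2/4}\big)^{\beta/p}
=e^{\beta L^2/p+\beta p/4}
\le e^{\beta L+\beta^2/4}.
\end{equation}
The last step uses $L^2/p\le L/2$ and $p/4=\beta/4+L/2$. Substituting \eqref{eq:jensen} into \eqref{eq:doob} gives $\PP[\mathcal E]\le e^{-\beta^2/2}$.

\medskip\noindent\textbf{Comparison with $F$.}
We have $F(\beta)=2\Phi(-\sqrt2\beta)+\sqrt2\,e^{-\beta^2/2}(2\Phi(\beta)-1)$. On differentiating, the two terms $\mp\frac{2}{\sqrt\pi}e^{-\beta^2}$ cancel, leaving
\[
F'(\beta)=-\sqrt2\,\beta e^{-\beta^2/2}\big(2\Phi(\beta)-1\big)\le0\qquad(\beta\in\mathbb{R}).
\]
For $\beta\le0$, this gives $F(\beta)\ge F(0)=1\ge\PP[\mathcal E]$. On $[0,\infty)$, the difference $F(\beta)-e^{-\beta^2/2}$ vanishes at $0$ and at $\infty$. Its derivative is $\beta e^{-\beta^2/2}\big[1-\sqrt2(2\Phi(\beta)-1)\big]$, and the bracket decreases from $1$ to $1-\sqrt2$. So the difference first rises and then falls, and is never negative. \qed

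\begin{remark}
The bound $e^{-\beta^2/2}$ needs only $L\ge\sqrt{\log(n-1)}$ and $\E e^{sW_{B,j}}\le e^{s^2/4}$. It therefore holds with this smaller $L$. It also holds whenever the coordinates of the steps are independent centered variables $\xi$ with $\E e^{s\xi}\le e^{s^2\eta^2/2}$ for all $s$. This covers the $\pm\frac12$ walks of~\cite{DLN}, with $\eta=\frac12$.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:gap}}

The sets $A_i=\{z: u_i+z_i>u_j+z_j\text{ for all }j\ne i\}$ partition $\mathbb{R}^n$ up to a null set. The set $\{z:\gap(u+z)>\varepsilon\}$ is the disjoint union of their translates $A_i+\varepsilon e_i$. Moving from $z$ to $z+\varepsilon e_i$ multiplies the Gaussian density by $e^{-\varepsilon z_i-\varepsilon^2/2}$. Hence
\[
\PP[\gap(u+Z)>\varepsilon]
=\sum_i\E\big[e^{-\varepsilon Z_i-\varepsilon^2/2};\,Z\in A_i\big]
=\E\, e^{-\varepsilon Z_J-\varepsilon^2/2}
\ge\E\, e^{-\varepsilon\max_jZ_j-\varepsilon^2/2}.
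\]
The last expression does not depend on $u$. Equality holds for $u=0$, because then $Z_J=\max_jZ_j$. \qed

\subsection{Proof of Proposition~\ref{prop:counter}}

Let $g_t=e_1$ for all $t$, and let $D_t=\sum_{s\le t}\langle x_{s,1}-x_{s,2},\tilde g_s\rangle$, with $D_0=0$. The learners play $(x_{t,1},x_{t,2})=(e_2,e_1)$ if $D_{t-1}\ge0$, and $(e_1,e_2)$ otherwise. Thus the learner who appears to be ahead earns $0$ and the other earns $1$. The better learner earns at least $T/2$ in total.

Each $X_t$ is a permutation matrix, so $\Sigma^*_{t-1}=4tI_2-2t\mathbf 1\mathbf 1^\top$, whose largest eigenvalue is $4t$. It follows that \eqref{eq:claimed} is $O(\sqrt T)$. It also follows that $y_t$ has covariance $2t\mathbf 1\mathbf 1^\top$ and does not affect the choice. So RW-Meta picks learner 1 exactly when $D_{t-1}+C>0$, apart from null events. Here $C=H_{0,1}-H_{0,2}\sim\N(0,8)$ is independent of the noisy gains. Its expected reward in round $t$ is therefore $\E\,\Phi(-|D_{t-1}|/\sqrt8)$.

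For $t=1$ this is $1/2$. For $t\ge2$, conditionally on $\tilde g_1,\dots,\tilde g_{t-2}$, the variable $D_{t-1}$ is Gaussian with variance $8$. Shifting a centered Gaussian can only decrease the mass of a centered interval. So $|D_{t-1}|/\sqrt8$ stochastically dominates $|\zeta|$ for $\zeta\sim\N(0,1)$, and the expected reward is at most $\E\,\Phi(-|\zeta|)=1/4$. The expected regret is thus at least $T/2-(T+1)/4=(T-1)/4$. \qed

\subsection{Proof of Proposition~\ref{prop:hedge}}

Write $r_{t,i}=\langle x_{t,i},g_t\rangle\in[0,1]$ and $\xi_{t,i}=\langle x_{t,i},z_t\rangle$. Given the past, $p_t$ and $r_t$ are fixed, and $\xi_{t,i}$ is a centered Gaussian with variance at most $\eta^2$. Hoeffding's lemma~\cite{CL} states that $\log\E e^{\rho R}\le\rho\E R+\rho^2/8$ for $R\in[0,1]$. Together with Jensen's inequality, it gives
\[
\E\Big[\log\sum_ip_{t,i}e^{\rho(r_{t,i}+\xi_{t,i})}\ \Big|\ \text{past}\Big]
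\le\rho\langle p_t,r_t\rangle+\frac{\rho^2}{2}\Big(\eta^2+\frac14\Big).
\]
Summed over $t$, the logarithms telescope to $\log\big(\frac1m\sum_ie^{\rho H_{T,i}}\big)\ge\rho\max_iH_{T,i}-\log m$. By the choice of $\rho$,
\[
\E\max_iH_{T,i}-\E\sum_t\langle p_t,r_t\rangle
\le\sqrt{2T(\eta^2+\tfrac14)\log m}\le(\eta+\tfrac12)\sqrt{2T\log m}.
\]
Finally, $\sum_tr_{t,i}=H_{T,i}+N_i$ with $N_i=-\sum_t\xi_{t,i}$. Successive conditioning gives $\E e^{sN_i}\le e^{s^2\eta^2T/2}$. Hence, for $s>0$,
\[
\E\max_iN_i\le\frac1s\log\sum_i\E e^{sN_i}\le\frac{\log m}{s}+\frac{s\eta^2T}{2}.
\]
The best $s$ makes this $\eta\sqrt{2T\log m}$. Adding the two estimates proves the bound. \qed

\end{document}
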